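# Dirichlet Boosting: Finding the Bias That Makes Rare-Event Kinetics Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

The slow rates of a metastable Langevin system are exponentially small in its barrier heights, and they are decided in regions that equilibrium samples almost never visit. Biased sampling can reach those regions, but a good bias depends on the slow modes one is trying to learn. Practitioners break this circle by alternating between training a network and biasing along its gradient. We give a loop of this kind that provably converges.

Suppose at most $m$ nonzero rates lie below $\gamma$. To resolve the rates at a level $\mu\le\gamma$, the loop needs a number of rounds and of static samples that is polynomial in $m$, in $\log(\gamma/\mu)$, in the inverse accuracy, and in the size and norm bounds of the networks. It sees no trajectory, never evaluates the potential, and needs no initial source covering the transition regions. It recovers eigenvalues, eigenfunctions and their gradients up to the approximation error of the network class. The same loop recovers the reaction rate and the transition-state ensemble between two sets. We also prove that adaptivity is essential: with $R$ rounds of arbitrary biases, $(\gamma/\mu)^{\Omega(1/R)}$ samples can be necessary, up to a logarithmic factor. A polynomial dependence on $m$ is necessary as well.

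## 1 Introduction

Protein folding, chemical reactions and nucleation are rare transitions between long-lived states. For Langevin dynamics, their rates are the smallest nonzero eigenvalues of the negative **infinitesimal generator**, and their mechanisms are described by the gradients of its eigenfunctions. Both solve a variational problem that involves only equilibrium averages. Kinetics can therefore be learned, in principle, from static samples of a biased system [1–3].

Langevin-Informed Transfer Learning (LITL), due to Kostic et al. [1], gives finite-sample bounds for this approach. Those bounds do not show that biasing helps. For a bias $V$ at inverse temperature $\beta$, the relative-error bound of [1, Thm. 4.1] on the slowest rate $\lambda_1$ is informative only when the sample size is at least of order $e^{4\beta\|V\|_\infty}/(\beta\lambda_1)$. It also contains the error of the trained representation, which is left unbounded, and it takes the bias as given. This leaves a basic question:

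> *Can one find, from samples alone, a bias under which exponentially slow kinetics are learned at polynomial cost?*

In practice the bias is found self-consistently. One trains a network, samples where it varies, and trains again [4–7]. The obstacle to analysing such loops is that a network can place its transition layer where there are no samples, and training rewards it for doing so. In high dimension there may be exponentially many such places.

We introduce **Dirichlet boosting (DB)**, a self-consistent loop in which the bias accumulates the squared gradients of successive networks. Its analysis rests on a structural fact. If a system has few slow modes, its spectrum below $\mu$ survives the removal of all but roughly a $\mu/\gamma$ fraction of its conductance. Multiplicative weights compete with the unknown remaining part at a cost logarithmic in that fraction.

**Contributions.**

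- *(i) Methodology:* a loop that constructs its own source distributions (Sec. 3).
- *(ii) Theory:* sample and round complexity polylogarithmic in the slowest timescale, for spectra and for committors (Theorems 4.1 and 4.2). To our knowledge, this is the first such guarantee for a train-and-bias loop over a general nonlinear class.
- *(iii) Lower bounds:* an exponential separation between adaptive and fixed sources, and the necessity of slow structure (Theorem 5.1).

**Paper organization.** Sec. 2 sets up the problem and Sec. 3 describes the method. Secs. 4 and 5 state the upper and lower bounds. The appendix contains related work and all proofs.

## 2 Background and problem setup

**Langevin dynamics and slow rates.** The state space $\mathcal X$ is $\mathbb R^d$, a box with reflecting boundary, or a closed connected Riemannian manifold such as a sphere. The potential $U$ is measurable and locally bounded, and $\pi\propto e^{-\beta U}$ is a probability measure. We write $\pi(f)$ for expectations and $\|\cdot\|$ for the $L^2(\pi)$ norm. Let $\mathcal W$ be the space of functions in $L^2(\pi)$ with weak gradient in $L^2(\pi)$, and put
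$$\Gamma(f)=\beta^{-1}|\nabla f|^2,\qquad \mathcal E(f)=\pi(\Gamma(f)).$$
For vector-valued functions, quadratic quantities are summed over components. The letters $c,C$ denote absolute constants.

Let $L$ be the generator of the form $\mathcal E$. For smooth $U$ it generates $dX=-\nabla U(X)\,dt+\sqrt{2/\beta}\,dW$. We assume that $-L$ has discrete spectrum $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\psi_i$. (The sign is opposite to that of [1].) Our only quantitative assumption on the target is the following.

**(SS)** *Slow structure.* $\lambda_{m+1}\ge\gamma$ for some known $m\ge1$ and $\gamma>0$.

No gap between $\lambda_m$ and $\lambda_{m+1}$ is required. For a Morse potential on a closed manifold at low temperature, one can take $m+1$ to be the number of minima and $\gamma$ independent of $\beta$, and then $\log(\gamma/\lambda_1)=O(\beta)$ [8, 9].

**Access through biased sources.** The learner chooses a bounded measurable bias $V$ and receives independent draws from the source proportional to $e^{-\beta V}\pi$. This is the data model of [1], except that $V$ may depend on earlier draws. The learner is given neither $U$ nor any normalizing constant.

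**Masks.** A *mask* is a measurable function $a:\mathcal X\to[0,1]$. It defines the reduced energy
$$\mathcal E_a(f)=\pi(a\,\Gamma(f))\le\mathcal E(f).$$
If $\pi(a)$ is tiny, sampling from $a\pi$ estimates $\mathcal E_a$ with a correspondingly tiny error, uniformly over networks with bounded gradients. The task is to find a mask of tiny mass that retains the slow spectrum.

## 3 DB methodology

**DB in a nutshell.** Fix a level $0<\mu\le\gamma$. Each round samples where the current mask is large and trains a network with the masked energy. It then raises the mask where that network has a large gradient and lets it decay elsewhere.

**The loss.** Let $\mathcal F$ be a class of networks $z:\mathcal X\to\mathbb R^{m+1}$. Put $\Sigma_z=\pi(zz^\top)$, and let $M_z=\sum_j z_j\otimes z_j$, an operator on $L^2(\pi)$. We use
$$\mathcal L(z,a)=\Psi(z)+\mathcal E_a(z)/\mu,\qquad \Psi(z)=\tfrac12\|\Sigma_z\|_F^2-\operatorname{tr}\Sigma_z. \tag{1}$$
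This is a spectral contrastive loss [10, 11]. We choose it because it is affine and nondecreasing in $a$. Its target is described by
$$\nu_i=(1-\lambda_i/\mu)_+,\qquad M_\mu=\sum_{i=0}^m\nu_i\,\psi_i\otimes\psi_i,\qquad z^\circ=(\sqrt{\nu_i}\,\psi_i)_{i=0}^m .$$
Set $\mathcal L^\star=-\frac12\|M_\mu\|_{\rm HS}^2$, and define the truncated energy
$$\mathcal E^\mu(f)=\sum_i\min(\lambda_i,\mu)\langle f,\psi_i\rangle^2\le\mathcal E(f).$$
Since $\|\Sigma_z\|_F=\|M_z\|_{\rm HS}$ and $\mathcal E^\mu(z)=\mu\operatorname{tr}\big(M_z(I-M_\mu)\big)$, we have
$$\Psi(z)+\mathcal E^\mu(z)/\mu=\mathcal L^\star+\tfrac12\|M_z-M_\mu\|_{\rm HS}^2. \tag{2}$$
Thus $\mathcal L(\cdot,1)$ has minimum $\mathcal L^\star$, attained at $z^\circ$.

The loop has parameters $B,\kappa,\eta,\xi,\varepsilon,n,T$, which are fixed in Sec. 4. It starts from the constant mask $a_1=\mu/(B\gamma)$ and repeats three steps for $t=1,\dots,T$.

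**Step 1. Sampling.** Draw $x_1,\dots,x_n$ with the bias $V_t=-\beta^{-1}\log(1+a_t/\kappa)$. With importance weights $v_t=e^{\beta V_t}$, set
$$\widehat\pi_t(\phi)=\frac{\sum_i v_t(x_i)\phi(x_i)}{\sum_i v_t(x_i)}.$$

**Step 2. Training.** Let $\widehat{\mathcal L}_t(z)$ be $\mathcal L(z,a_t)$ with $\pi$ replaced by $\widehat\pi_t$. Choose any $z_t\in\mathcal F$ that minimizes $\widehat{\mathcal L}_t$ to within $\varepsilon$.

**Step 3. Deposition.** Update
$$a_{t+1}=\min\{1,\ a_t\,e^{\eta(g_t-\xi)}\},\qquad g_t=\Gamma(z_t)/(B\gamma). \tag{3}$$

**Output.** Let $\widehat\nu_i$ be the average over $t$ of the $(i+1)$-th largest eigenvalue of $\widehat\pi_t(z_tz_t^\top)$, and put $\widehat\lambda_i=\mu(1-\widehat\nu_i)$. The networks $z_t$ estimate $z^\circ$ up to rotation. With $\bar a=T^{-1}\sum_ta_t$, the masked gradients $\bar a\nabla z_t$ estimate $\nabla z^\circ$.

The next theorem shows that a suitable mask exists. Its proof is in App. B.

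**Theorem 3.1.** *Assume (SS). For $0<\mu\le\gamma$ and $0<\varepsilon<1$ there is a mask $a^\star$ such that*
$$\pi(a^\star)\le\frac{Cm^3}{\varepsilon}\,\frac\mu\gamma\,\log^2\frac{e\gamma}\mu\qquad\text{and}\qquad\mathcal E_{a^\star}(f)\ge(1-\varepsilon)\,\mathcal E^\mu(f)\quad\text{for all }f\in\mathcal W .$$

The mask $a^\star$ depends on the unknown eigenfunctions. It appears only in the analysis.

## 4 Statistical bounds

We make two assumptions on the networks. They are taken to be Lipschitz, with a fixed measurable version of each gradient.

**(BE)** *Bounded embeddings.* For some $\tau\ge1$, every $z\in\mathcal F$ satisfies $|z|^2\le\tau^2$ and $\Gamma(z)\le\tau^2\gamma$.

**(CN)** *Covering numbers.* For some $D\ge1$ and every $s\in(0,1)$, the class $\mathcal F$ has an $s$-net of size at most $(e/s)^D$ for the distance
$$\|z-z'\|_\infty/\tau+\|\Gamma(z)-\Gamma(z')\|_\infty/(\tau^2\gamma).$$

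For smooth networks with bounded weights on a compact space, $D$ is the number of weights times the logarithm of a Lipschitz constant of the parametrization.

For $\varepsilon,\delta\in(0,1/3]$ and sufficiently large absolute constants $C_0,C_1$, set
$$B=\tau^2+m,\qquad H=\log\frac{eB\gamma}\mu,\qquad K=\frac{C_0B^2m^3H^2}\varepsilon,$$
$$\xi=\frac\varepsilon K,\qquad\eta=\frac\varepsilon{10B},\qquad A=\frac{8B}\xi,\qquad\kappa=Aa_1,$$
$$T=\Big\lceil\frac{2AH}{\eta\varepsilon}\Big\rceil,\qquad n=\Big\lceil\frac{C_1A^2}{\varepsilon^2}\Big(D\log\frac A\varepsilon+\log\frac T\delta\Big)\Big\rceil .$$
Up to logarithms of $B,H,1/\varepsilon$ and $1/\delta$, this gives
$$T=O\big(B^4m^3H^3\varepsilon^{-4}\big),\qquad n=\widetilde O\big(DB^6m^6H^4\varepsilon^{-6}\big). \tag{4}$$
The level $\mu$ enters only through the logarithm $H$. The dimension enters only through the network class.

The approximation error of the class is
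$$\Delta_\mu=\inf_{z\in\mathcal F}\mathcal L(z,1)-\mathcal L^\star .$$
It involves neither samples nor training.

**Theorem 4.1.** *Assume (SS), (BE), (CN) and $0\in\mathcal F$. With probability at least $1-\delta$, DB satisfies*
$$\frac1T\sum_t\|M_{z_t}-M_\mu\|^2_{\rm HS}\le2\Delta_\mu+14\varepsilon, \tag{5}$$
$$\sum_{i=0}^m\big(\widehat\lambda_i-\min(\lambda_i,\mu)\big)^2\le C\mu^2(\Delta_\mu+\varepsilon). \tag{6}$$
*On the same event there are orthogonal matrices $O_t$ such that*
$$\frac1T\sum_t\Big[\|O_tz_t-z^\circ\|^2+\frac1{\mu\beta}\|\bar a\,O_t\nabla z_t-\nabla z^\circ\|^2\Big]\le C\sqrt{m(\Delta_\mu+\varepsilon)} . \tag{7}$$

The proof is in Apps. C and D. Up to $14\varepsilon$, the bound (5) is what (2) guarantees for the best network trained on infinitely many target samples. The bound (7) uses the Sobolev scaling of [1].

**Relative accuracy at every timescale.** Run DB at $\mu=\gamma,\gamma/2,\gamma/4,\dots$, and suppose the right side of (6) is at most $(\varepsilon'\mu)^2$ at each level, with $\varepsilon'\le1/8$. For $1\le i\le m$ with $\lambda_i\le\gamma$, keep the first estimate satisfying $\widehat\lambda_i\ge\mu/4$. A level is passed only if $\lambda_i<\mu/2$, and at the retained level $\mu/8\le\lambda_i\le\mu$. Hence at most $1+\log_2(\gamma/\lambda_1)$ runs give all these rates with relative error $8\varepsilon'$.

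**Transfer operators.** For a lag $\theta$, let $\phi(s)=e^{-\theta\mu(1-s)_+}-e^{-\theta\mu}$ and $\bar M=T^{-1}\sum_tM_{z_t}$. Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm, so (5) gives
$$\|\phi(\bar M)-e^{\theta L}\|_{\rm op}\le\theta\mu\sqrt{2\Delta_\mu+14\varepsilon}+e^{-\theta\mu}.$$
Taking $\mu$ slightly above $1/\theta$ reaches the lag $\theta$ at a cost polylogarithmic in $\theta$.

**Committors.** Let $S_0,S_1$ be disjoint sets of positive probability, however small. Let $\mathcal K$ be the set of $f\in\mathcal W$ equal to $0$ on $S_0$ and to $1$ on $S_1$. The committor $q$ minimizes $\mathcal E$ over $\mathcal K$, and $r=\mathcal E(q)$ is the reaction rate of transition path theory [12]. The law $\Gamma(q)\pi/r$ is the transition-state ensemble of [5].

**Theorem 4.2.** *Assume (SS). Let $\mathcal F\subset\mathcal K$ satisfy (BE) and (CN), and suppose that $r_{\mathcal F}:=\inf_{\mathcal F}\mathcal E\le\mu\le\gamma$. Run DB with $\Psi=0$, and put*
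$$\widehat r=\frac\mu T\sum_t\widehat{\mathcal L}_t(z_t),\qquad\bar z=\frac1T\sum_tz_t .$$
*With probability at least $1-\delta$,*
$$r-5\varepsilon\mu\le\widehat r\le r_{\mathcal F}+2\varepsilon\mu,\qquad\beta^{-1}\|\bar a\nabla\bar z-\nabla q\|^2\le C(r_{\mathcal F}-r+\varepsilon\mu).$$

Suppose $r_{\mathcal F}\le(1+\varepsilon)r$ with $\varepsilon$ small. Halving $\mu$ as above then finds a level $\mu\asymp r$, where $\widehat r$ has relative error $O(\varepsilon)$. By Cauchy–Schwarz, the law proportional to $\bar a^2|\nabla\bar z|^2\pi$ is within $O(\sqrt\varepsilon)$ of the transition-state ensemble in total variation.

Both theorems tolerate an inexact sampler. A total-variation error of $\delta/(nT)$ per draw adds at most $\delta$ to the failure probability.

## 5 Lower bounds

Access to arbitrary biased sources does not by itself make the problem easy. In one *round*, a method chooses a finite list of biases using all earlier rounds, and receives one draw for each. It *solves* a family of targets if, for each member, it returns $\lambda_1$ with relative error at most $1/5$ with probability at least $2/3$. It may know the family and use unlimited computation.

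**Theorem 5.1.** *For all large $k$ and $N$ there are the following families of targets, with $\beta=1$. Each has a level $\mu$ and a class $\mathcal F$ satisfying the assumptions of Theorem 4.1, with $\tau\le C$, $\lambda_1\in[\mu/5,\mu]$ and $\Delta_\mu=o(1)$.*

*(a) For each $1\le R\le k/3$, there is a family in dimension $k+1$ with $m=1$, $H\asymp k$ and $D\le Ck^2$. Solving it in $R$ rounds takes at least $c\,2^{k/(3R)}/k$ samples.*

*(b) There is a family in dimension one with $m=3N-1$ and $H,D\le C\log N$. Solving it takes at least $N/6$ samples, whatever the number of rounds.*

The proof is in App. E. By Theorem 4.1, DB solves the families in (a) with $\operatorname{poly}(H)$ samples. Sources fixed in advance, as in LITL, can require $e^{cH}$ samples, whatever the estimator. Any method with a $\operatorname{poly}(H)$ guarantee needs at least of order $H/\log H$ rounds. Part (b) shows that a polynomial dependence on the number of slow modes cannot be avoided.

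## 6 Conclusions

When there are few slow modes and the networks can represent them, learning kinetics reduces to polynomially many rounds of equilibrium sampling and training. The transition regions need not be known beforehand:

> *Each network that exploits an unsampled region shows the next source where to look.*

**Limitations.** We count samples and training calls, and we do not bound the cost of either. Consecutive sources have density ratios within $e^{\pm2\eta}$, but sampling them can be hard if one can only evaluate $U$ (App. E). The exponents in (4) are large and have not been optimized, and we report no experiments. In Theorem 4.1, representing the mode of a metastable state of probability $p$ requires $\tau^2$ of order $1/p$. Theorem 4.2 has no such restriction. All results concern reversible dynamics.

# Appendix

App. A discusses earlier work. App. B proves Theorem 3.1, App. C analyses the loop, and App. D derives Theorems 4.1 and 4.2. App. E proves the lower bounds.

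## A Related work and positioning

| Approach | Source | Type of guarantee |
|---|---|---|
| LITL [1] | Given | Finite-sample; conditional on the trained representation; polynomial in $1/\lambda_1$ |
| Active importance sampling [4] | Adaptive | Asymptotic variance near a nondegenerate local minimum |
| Kolmogorov bias [5, 6] | Adaptive | Numerical convergence |
| Leverage-score sampling [16, 17] | Built from a linear space | Relative error on that space |
| **DB** | Adaptive | Finite-sample; nonlinear classes; polylogarithmic in $1/\lambda_1$ |

**Generator learning.** References [1–3] learn eigenpairs from reweighted samples of a given source. Xu and Ishikawa [13] observe that an unsampled transition layer leaves $\lambda_1$ undetermined. Theorem 5.1(a) shows that no choice of sources made in advance avoids this difficulty.

**Adaptive biasing.** The idea of biasing along the squared gradient of a trained network is due to Kang, Trizio and Parrinello [5]. Their rule builds each bias from the latest network, whereas (3) accumulates small deposits, as metadynamics does [15]. We do not prove convergence of their rule. Convergence theorems such as [14] concern free energies along a prescribed coordinate.

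**Proof ideas.** The level-set counting in Lemma B.1 adapts the proof of the improved Cheeger inequality [18], which was carried to weighted manifolds in [19]. The dual argument in Theorem 3.1 is Thomson's principle [9], and taking conductance proportional to flux is familiar from mass optimization [20]. The clipped update and its entropy analysis come from hard-core sets and smooth boosting [21, 22]. Reinforcement with decay also appears in models of transport networks [23]. The alignment estimate in App. D is standard in low-rank optimization [24].

## B Proof of Theorem 3.1

Cauchy–Schwarz bounds the $L^1$ norm of the gradient of an eigenfunction by order $\sqrt\lambda$. Slow structure improves this to nearly order $\lambda$.

**Lemma B.1.** *Assume (SS), and let $0<\lambda\le\gamma$. Suppose $u\in\mathcal W$ satisfies $\|u\|\le1$, $\mathcal E(u)\le\lambda$, and*
$$\pi\big(\Gamma(u)\mathbf 1_{\{u\in I\}}\big)\le\lambda|I|\quad\text{for every bounded interval }I. \tag{8}$$
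*Then*
$$\pi\big(\sqrt{\Gamma(u)}\big)\le Cm\,\frac{\lambda}{\sqrt\gamma}\,\log\frac{e\gamma}\lambda .$$

*Proof.* Put $s=\lambda/\gamma$. Call an interval $I$ *heavy* if $|I|\,\pi(u\in I)>2s$. If $I$ is not heavy, then (8) and Cauchy–Schwarz give
$$\pi\big(\sqrt{\Gamma(u)}\,\mathbf 1_{\{u\in I\}}\big)\le\sqrt{2\lambda s}. \tag{9}$$

For heavy $I$, let $\phi_I$ equal $1$ on $I$, vanish outside the concentric interval of length $3|I|$, and be linear in between. By (8),
$$\mathcal E(\phi_I(u))\le2\lambda/|I|<\gamma\,\pi(u\in I)\le\gamma\|\phi_I(u)\|^2 .$$
Functions with disjoint supports are orthogonal for both $L^2(\pi)$ and $\mathcal E$. By the min-max principle and (SS), at most $m+1$ such functions can have Rayleigh quotient below $\gamma$. Grouping the intervals of a uniform grid by their index modulo $3$, we see that any such grid has at most $3(m+1)$ heavy intervals.

Start from $[-s^{-1/2},s^{-1/2})$ and bisect heavy intervals until none remain. A heavy interval has length above $2s$, so bisections occur in at most $C\log(e/s)$ generations. The final partition therefore has at most $Cm\log(e/s)$ intervals, each satisfying (9).

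The set $\{|u|\ge s^{-1/2}\}$ has probability at most $s$, so it contributes at most $\sqrt{\mathcal E(u)s}\le\sqrt{\lambda s}$. Summing the contributions proves the lemma. ∎

For a bounded interval $I$, write $\chi_I(x)=\int_{-\infty}^x\mathbf 1_I$. Each eigenfunction satisfies (8) with $\lambda=\lambda_i$, because
$$\pi\big(\Gamma(\psi_i)\mathbf 1_{\{\psi_i\in I\}}\big)=\mathcal E(\psi_i,\chi_I(\psi_i))=\lambda_i\langle\psi_i,\chi_I(\psi_i)\rangle\le\lambda_i|I| .$$

**Step 1: The mask.** Put $\sigma=\mu/\gamma$, $\alpha_i=\min(\lambda_i,\mu)$ and $\mathcal S=\{i\ge1:\lambda_i<\gamma\}$, so that $|\mathcal S|\le m$. Define
$$F_i=\frac{\sqrt{\alpha_i\Gamma(\psi_i)}}{\lambda_i},\qquad b=\frac1\varepsilon\Big(\sigma+\sum_{i\in\mathcal S}\pi(F_i)F_i\Big),\qquad a^\star=\frac b{1+b}.$$
For $i\in\mathcal S$, Lemma B.1 gives
$$\pi(F_i)^2\le Cm^2\,\frac{\alpha_i}\gamma\log^2\frac{e\gamma}{\lambda_i}\le Cm^2\sigma\log^2\frac e\sigma .$$
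When $\lambda_i<\mu$, the second inequality uses that $x\log^2(e^2/x)$ increases on $(0,1]$. Since $a^\star\le b$, the bound on $\pi(a^\star)$ follows.

**Step 2: The energy bound.** Let $f\in\mathcal W$, and put
$$f_i=\langle f,\psi_i\rangle,\qquad u=\sum_{i\ge1}(\alpha_i/\lambda_i)f_i\psi_i .$$
Then $\mathcal E(u,f)=\mathcal E^\mu(f)$ and $\mathcal E(u)\le\mathcal E^\mu(f)$. Let $u'$ be the part of this sum with $\lambda_i\ge\gamma$. It satisfies $\mathcal E(u')\le\sigma\sum_{\lambda_i\ge\gamma}\alpha_if_i^2$.

The triangle inequality and Cauchy–Schwarz give, pointwise,
$$\Gamma(u)\le\Big(\sqrt{\Gamma(u')}+\sum_{i\in\mathcal S}\sqrt{\alpha_i}\,|f_i|F_i\Big)^2\le\varepsilon b\,\Big(\frac{\Gamma(u')}\sigma+\sum_{i\in\mathcal S}\alpha_if_i^2\frac{F_i}{\pi(F_i)}\Big).$$
Hence $\pi(\Gamma(u)/b)\le\varepsilon\,\mathcal E^\mu(f)$. Since $1/a^\star=1+1/b$,
$$\mathcal E^\mu(f)^2=\mathcal E(u,f)^2\le\mathcal E_{a^\star}(f)\,\pi\big(\Gamma(u)/a^\star\big)\le(1+\varepsilon)\,\mathcal E_{a^\star}(f)\,\mathcal E^\mu(f).$$
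This proves the theorem. ∎

## C Analysis of the loop

Let $\varpi=\pi/a_1$ and $g_z=\Gamma(z)/(B\gamma)\in[0,1]$, so that
$$\mathcal L(z,a)=\Psi(z)+\varpi(ag_z).$$
In this appendix $\Psi$ is either the function in (1) or zero. Under the hypotheses of either theorem,
$$\inf_{\mathcal F}\mathcal L(\cdot,1)-\inf_{\mathcal F}\Psi\le B. \tag{10}$$
For Theorem 4.1 this follows from $0\in\mathcal F$ and $\Psi\ge-B$. For Theorem 4.2 it follows from $r_{\mathcal F}\le\mu$.

**Lemma C.1.** *Condition on the rounds before $t$, and suppose $\varpi(a_t)\le A$. With probability at least $1-\delta/T$, all $z\in\mathcal F$ satisfy*
$$|\widehat{\mathcal L}_t(z)-\mathcal L(z,a_t)|\le\varepsilon,\qquad\|\widehat\pi_t(zz^\top)-\Sigma_z\|_F\le\varepsilon .$$

*Proof.* The source is proportional to $(\kappa+a_t)\pi$, and $v_t=\kappa/(\kappa+a_t)$. Since $\pi(a_t)\le\kappa$, the mean of $v_t$ under the source is $\kappa/(\kappa+\pi(a_t))\ge1/2$. Consider
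$$Y_z=v_t\cdot\big(1,\ zz^\top/B,\ |z|^2/B,\ a_tg_z/\kappa\big).$$
Each of its four blocks has norm at most one, and $Y_z$ is $4$-Lipschitz in $z$ for the distance in (CN).

The mean of $n$ independent centered Hilbert-valued variables of norm at most $b$ has norm above $s$ with probability at most $2e^{-ns^2/(2b^2)}$ [25]. Take $s=\varepsilon/(24A)$, and apply this inequality at accuracy $s/2$ on an $s/16$-net. By the choice of $n$, with probability at least $1-\delta/T$ every $Y_z$ has empirical mean within $s$ of its expectation.

Now divide the last three blocks by the first. The population ratios are $\Sigma_z/B$, $\operatorname{tr}\Sigma_z/B$ and $\varpi(a_tg_z)/A$, each of norm at most one. The empirical denominator is at least $1/4$, so each empirical ratio has error at most $8s$. The covariance error is then at most $8Bs\le\varepsilon$, and the loss error is at most $8s(B^2+B+A)\le\varepsilon$. ∎

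**Proposition C.2.** *With probability at least $1-\delta$, the conclusion of Lemma C.1 holds in every round, and the following holds. For every mask $a^\star$ with $\varpi(a^\star)\le K$, the mask $a^\sharp=\max(a^\star,\bar a)$ satisfies*
$$\frac1T\sum_t\mathcal L(z_t,a^\sharp)-4\varepsilon\ \le\ \frac1T\sum_t\widehat{\mathcal L}_t(z_t)\ \le\ \inf_{z\in\mathcal F}\mathcal L(z,\bar a)+2\varepsilon . \tag{11}$$

*Proof.* **Step 1: The masks stay small.** Initially $\varpi(a_1)=1\le A$. Suppose that $\varpi(a_t)\le A$ and that the event of Lemma C.1 occurs in round $t$. Then
$$\mathcal L(z_t,a_t)\le\inf_{\mathcal F}\mathcal L(\cdot,a_t)+3\varepsilon\le\inf_{\mathcal F}\mathcal L(\cdot,1)+3\varepsilon ,$$
so (10) gives $\varpi(a_tg_t)\le2B$. Using $e^{\eta(g_t-\xi)}\le1-\eta\xi/2+2\eta g_t$, we obtain
$$\varpi(a_{t+1})\le(1-\eta\xi/2)A+4\eta B=A .$$
By induction and a union bound, these estimates hold in all rounds with probability at least $1-\delta$. The rest of the proof is deterministic.

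**Step 2: Regret.** For any mask $a$, let
$$\Phi_t=\varpi\big(a\log(a/a_t)-a+a_t\big)\ge0,\qquad\ell_t=g_t-\xi .$$
The clipping in (3) can only decrease $\Phi_{t+1}$, since $b\mapsto b-a\log b$ is nondecreasing for $b\ge1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get
$$\Phi_{t+1}\le\Phi_t-\eta\,\varpi\big((a-a_t)\ell_t\big)+\eta^2\varpi(a_t\ell_t^2).$$
Step 1 gives $\varpi(a_t\ell_t^2)\le\varpi(a_tg_t)+\xi A\le10B$.

These inequalities hold for all masks simultaneously, so we may take $a=a^\sharp$. We have $\varpi(a^\sharp)\le K+\varpi(\bar a)\le2A$. Since $\log(1/a_1)=H-1$, it follows that $\Phi_1\le2AH$. Summing over $t$,
$$\frac1T\sum_t\varpi\big((a^\sharp-a_t)g_t\big)\le\xi\,\varpi(a^\sharp-\bar a)+10\eta B+\frac{2AH}{\eta T}\le3\varepsilon .$$

**Step 3: Conclusion.** The left side of the last display is the average of $\mathcal L(z_t,a^\sharp)-\mathcal L(z_t,a_t)$. With Lemma C.1, this proves the first inequality in (11). For the second, every $z\in\mathcal F$ satisfies $\widehat{\mathcal L}_t(z_t)\le\mathcal L(z,a_t)+2\varepsilon$. Average over $t$ and use that $\mathcal L$ is affine in the mask. ∎

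## D Proofs of the statistical bounds

### D.1 Proof of Theorem 4.1

Take $a^\star$ from Theorem 3.1 with accuracy $\varepsilon/B$. Then $\varpi(a^\star)\le K$ if $C_0$ is large enough. We work on the event of Proposition C.2.

**Step 1: Operators and eigenvalues.** Let $a\ge a^\star$ be a mask, and let $z\in\mathcal W^{m+1}$ satisfy $\|z\|^2\le B$. Since $\mathcal E^\mu(z)\le\mu B$, Theorem 3.1 and (2) give
$$\mathcal L(z,a)\ge\mathcal L^\star+\tfrac12\|M_z-M_\mu\|_{\rm HS}^2-\varepsilon . \tag{12}$$
By (11) and monotonicity in the mask,
$$\frac1T\sum_t\mathcal L(z_t,a^\sharp)\le\mathcal L^\star+\Delta_\mu+6\varepsilon . \tag{13}$$
Together these prove (5).

The matrix $\Sigma_z$ and the operator $M_z$ have the same nonzero eigenvalues. By the Hoffman–Wielandt inequality and Lemma C.1, the ordered eigenvalues of $\widehat\pi_t(z_tz_t^\top)$ are within Euclidean distance $\varepsilon+\|M_{z_t}-M_\mu\|_{\rm HS}$ of $(\nu_i)_{i=0}^m$. Averaging over $t$ proves (6).

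**Step 2: Stability in energy.** Let $a$ and $z$ be as in (12), and put $X=\mathcal L(z,a)-\mathcal L^\star+2\varepsilon>0$. We claim that some orthogonal $O$ satisfies
$$\|Oz-z^\circ\|^2+\mathcal E_a(Oz-z^\circ)/\mu\le4\sqrt{(m+1)X}+2X . \tag{14}$$

Orthogonal changes of $z$ alter neither $M_z$ nor the loss. By polar decomposition we may therefore assume that $\pi(zz^{\circ\top})$ is symmetric and positive semidefinite. Put $p=(z+z^\circ)/2$ and $h=(z-z^\circ)/2$. Then $G=\pi(ph^\top)$ is symmetric and $\Sigma_p\succeq\Sigma_h$. By (12),
$$2X\ge\|M_z-M_\mu\|^2_{\rm HS}=8\operatorname{tr}(\Sigma_p\Sigma_h)+8\operatorname{tr}G^2\ge8\|\Sigma_h\|_F^2\ge\frac{8\|h\|^4}{m+1}.$$
Thus $\|h\|^2\le\frac12\sqrt{(m+1)X}$.

Next, $M_p+M_h=(M_z+M_\mu)/2$, so $\|M_p\|_{\rm HS}^2\le(\|M_z\|_{\rm HS}^2+\|M_\mu\|_{\rm HS}^2)/2$. The parallelogram law now gives
$$\mathcal L(p,a)\le\tfrac12\big(\mathcal L(z,a)+\mathcal L(z^\circ,a)\big)+\|h\|^2-\mathcal E_a(h)/\mu .$$
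Here $\mathcal L(z^\circ,a)\le\mathcal L^\star$. Also $\|z^\circ\|^2\le m+1\le B$, so (12) applies to $p$ and yields $\mathcal L(p,a)\ge\mathcal L^\star-\varepsilon$. Hence $\mathcal E_a(h)/\mu\le\|h\|^2+X/2$, which proves (14).

**Step 3: Masked gradients.** Convexity of the squared norm gives, for all $f,f'$ with components in $\mathcal W$,
$$\beta^{-1}\|\bar a\nabla f-\nabla f'\|^2\le\mathcal E_{a^\sharp}(f-f')+\mathcal E_{1-\bar a}(f'). \tag{15}$$
Apply this with $f=O_tz_t$ and $f'=z^\circ$, where $O_t$ comes from (14) with $a=a^\sharp$. Note that $\Delta_\mu\le(m+1)/2$ because $0\in\mathcal F$. By (13), (14) and Jensen's inequality,
$$\frac1T\sum_t\Big[\|O_tz_t-z^\circ\|^2+\mathcal E_{a^\sharp}(O_tz_t-z^\circ)/\mu\Big]\le C\sqrt{m(\Delta_\mu+\varepsilon)}.$$

It remains to bound $\mathcal E_{1-\bar a}(z^\circ)$. Choose $z^*\in\mathcal F$ with $\mathcal L(z^*,1)\le\mathcal L^\star+\Delta_\mu+\varepsilon$. By (11) and (12), $\mathcal L(z^*,\bar a)\ge\mathcal L^\star-7\varepsilon$. Subtracting,
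$$\mathcal E_{1-\bar a}(z^*)\le\mu(\Delta_\mu+8\varepsilon).$$
Take $O$ from (14) applied to $z^*$ with $a=1$. Then
$$\mathcal E_{1-\bar a}(z^\circ)\le2\mathcal E_{1-\bar a}(z^*)+2\mathcal E(Oz^*-z^\circ)\le C\mu\sqrt{m(\Delta_\mu+\varepsilon)} .$$
This proves (7). ∎

### D.2 Proof of Theorem 4.2

The minimizer $q$ takes values in $[0,1]$ and satisfies $\mathcal E(q,f)=r$ for every $f\in\mathcal K$. For an interval $I\subset[0,1]$ of positive length, $\chi_I(q)/|I|$ belongs to $\mathcal K$. Hence $\pi(\Gamma(q)\mathbf 1_{\{q\in I\}})=r|I|$, and Lemma B.1 applies to $q$ with $\lambda=\mu$.

Put $F=\sqrt{\Gamma(q)}$, $b=\pi(F)F/(\varepsilon\mu)$ and $a^\star=b/(1+b)$. Lemma B.1 gives $\pi(a^\star)\le Cm^2H^2\mu/(\varepsilon\gamma)$, so $\varpi(a^\star)\le K$. For $f\in\mathcal K$, completing the square on $\{F>0\}$ gives
$$\mathcal E_{a^\star}(f)\ge2\mathcal E(q,f)-\pi\big(\mathbf 1_{\{F>0\}}F^2/a^\star\big)=r-\varepsilon\mu . \tag{16}$$
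The bounds on $\widehat r$ follow from (11) and (16).

By (11) and convexity, $\mathcal E_{a^\sharp}(\bar z)\le r_{\mathcal F}+6\varepsilon\mu$. Apply (16) to $(\bar z+q)/2$ and use the parallelogram law to get
$$\mathcal E_{a^\sharp}(\bar z-q)\le2(r_{\mathcal F}-r)+16\varepsilon\mu .$$
For any $f\in\mathcal F$, (11) and (16) give $\mathcal E_{1-\bar a}(f)\le\mathcal E(f)-r+7\varepsilon\mu$. Moreover $\mathcal E(f-q)=\mathcal E(f)-r$. Taking the infimum over $f$,
$$\mathcal E_{1-\bar a}(q)\le4(r_{\mathcal F}-r)+14\varepsilon\mu .$$
The gradient bound now follows from (15). ∎

## E Proof of Theorem 5.1

Both parts use a random target with a uniform hidden parameter $\vartheta\in\{1/2,1\}$. An estimate of $\lambda_1$ with relative error $1/5$ will determine $\vartheta$. We use two observations.

**Coupling.** We compare the real run of a method with an *ideal run* whose draws do not depend on $\vartheta$. Couple successive draws maximally. The method then identifies $\vartheta$ with probability at most $1/2$ plus the expected sum, along the ideal run, of the total-variation distances between real and ideal draws.

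**The class.** Suppose that $\lambda_1\le\mu\le\lambda_2$, and that $f$ is centered and normalized with $\mathcal E(f)=(1+o(1))\lambda_1$. Then $z=(1,\sqrt{\nu_1}f,0,\dots,0)$ satisfies
$$\mathcal L(z,1)-\mathcal L^\star=\nu_1(\mathcal E(f)-\lambda_1)/\mu=o(1).$$
We let $\mathcal F$ consist of $0$ and one such $z$ for each target. Then (CN) holds with $D=\log|\mathcal F|$.

### E.1 Part (a)

**Step 1: The targets.** Let $\mathcal X=[-2,2]\times[0,1]^k$, with coordinates $(x_0,y)$. The two *wells* are $\{\pm x_0\ge1\}$, and the *wall* is $\{|x_0|<1\}$. For $b\in\{0,1\}^k$, the cube $J_b=b/2+[1/8,3/8]^k$ has volume $w=4^{-k}$. *Channel* $b$ consists of the two *gates* $(-1,0)\times J_b$ and $(0,1)\times J_b$.

Identify the $2^{k+1}$ gates with a finite field, and fix distinct field elements $\zeta_1,\zeta_2,\dots$. Put $Q=2^{\lfloor k/(3R)\rfloor}\ge2$. We draw $R+1$ independent *generations* of gates:

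- For $j\le R$, generation $j$ is the list $(\alpha_j\zeta_i+\alpha_j')_{i\le N_j}$, where $N_j=Q^{R+1-j}$ and $\alpha_j,\alpha_j'$ are independent and uniform. Its gates are uniform and pairwise independent.
- Generation $R+1$ consists of a uniform gate and the other gate of the same channel. We call this channel *open*.

The unnormalized density $\rho$ equals $1$ on the wells and $w^3$ on the wall. We add $w$ on each gate of generations $1,\dots,R$, with multiplicity, and $\vartheta w$ on the open channel.

The family consists of the outcomes in which the gates of generations $1,\dots,R$ lie in distinct channels, none of them open. These gates are then dead ends. The excluded outcomes have probability at most $CQ^{2R}2^{-k}=o(1)$. The logarithm of the size of the family is $O(Rk)=O(k^2)$.

**Step 2: The spectrum.** The total mass is $Z=2+o(1)$. Let $f_\pm$ be the means of $f$ over the two wells. The unit cube has a dimension-free Poincaré constant, so the one-dimensional trace inequality gives
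$$\int(f(\pm1,y)-f_\pm)^2\,dy\le C\mathcal E(f). \tag{17}$$
For fixed $y$, the density is constant and at most $1$ on each half of the wall. Integrating along $x_0$ and using (17), we obtain
$$\pi\big((f-f_\pm)^2\mathbf 1_{\{\pm x_0>0\}}\big)\le C\mathcal E(f). \tag{18}$$
By the min-max principle, $\lambda_2\ge\gamma$ for an absolute constant $\gamma>0$.

Define $f=\pm1$ on each well and on the dead ends attached to it, and $f=x_0$ on the open channel. Distinct channels are at least $1/4$ apart, so $f$ extends to an $8$-Lipschitz function with values in $[-1,1]$. Its variance is $1+o(1)$, and $\mathcal E(f)=(1+o(1))\vartheta w^2$. Hence $\lambda_1\le(1+o(1))\vartheta w^2$.

Conversely, (18) shows that the two well means of $\psi_1$ differ by $2+o(1)$. By (17), its means over the two mouths of the open channel are within $C\sqrt{\lambda_1/w}=o(1)$ of these. Cauchy–Schwarz along the channel gives
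$$4-o(1)\le\frac{2Z\lambda_1}{\vartheta w^2}.$$
Thus $\lambda_1=(1+o(1))\vartheta w^2$. Take $\mu=2w^2$, and use the centered and normalized $f$ to build the class. All the stated parameter bounds follow.

**Step 3: One generation per round.** In round $j$ of the ideal run, use the density containing only generations $1,\dots,j$. The biases chosen in that round are then independent of generations $j,\dots,R+1$.

Fix one such bias $V$, and put $\omega(g)=\int_ge^{-V}dx>0$ for each gate $g$. The distance between the real and ideal draws is at most the share of the real biased mass contributed by generations after $j$. A gate $g$ from one of those generations has share at most $1/(1+X_g)$, where $X_g$ counts the gates of generation $j$ whose $\omega$-value is at least $\omega(g)$.

Let $u_g$ be the fraction of all gates with $\omega$-value at least $\omega(g)$. Given $g$, the variable $X_g$ has mean $N_ju_g$ and variance at most $N_ju_g$. Chebyshev's inequality gives
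$$\mathbb E\Big[\frac1{1+X_g}\,\Big|\,g\Big]\le\min\Big(1,\frac6{N_ju_g}\Big).$$
Since $g$ is uniform, $\mathbb P(u_g\le u)\le u$. Integrating,
$$\mathbb E\frac1{1+X_g}\le\frac{6(1+\log N_j)}{N_j}.$$

There are at most $2N_j/Q$ gates in generations after $j$. Each draw therefore has expected distance at most $Ck/Q$. A method that solves the family with $n'$ samples must satisfy
$$\tfrac23-o(1)\le\tfrac12+Cn'k/Q .$$
Hence $n'\ge cQ/k$, which proves (a). ∎

On this family, an evaluation of $U=-\log\rho$ depends on $\vartheta$ only if it falls in the open channel. The same coupling shows that a method using only such evaluations needs $c\,2^k$ of them. So the sampler in Theorem 4.1 cannot in general be replaced by polynomially many evaluations of $U$.

### E.2 Part (b)

Let $\mathcal X=[0,3N]$. The unnormalized density is $1$, except on one cell $[j,j+1]$, where it is $\vartheta N^{-2}$. The index $j$ is uniform on $\{N,\dots,2N-1\}$.

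The Poincaré inequality on the $3N$ unit cells gives $\lambda_{3N}\ge1$, which is (SS) with $\gamma=1$. The same inequality on the three intervals of constant density gives $\lambda_2\ge cN^{-2}$.

Let $f$ be the centered, normalized, continuous function that is linear on the special cell and constant on each side of it. It is bounded and Lipschitz with absolute constants. With $p=j/(3N)$,
$$\mathcal E(f)=(1+o(1))\,\frac{\vartheta N^{-3}}{3p(1-p)},\qquad\frac1{3p(1-p)}\in\Big[\frac43,\frac32\Big].$$
Thus $\lambda_1=O(N^{-3})$. By Cauchy–Schwarz, $\psi_1$ oscillates by $O(N^{-1/2})$ on each side of the cell and by $O(1)$ inside it. Its increment across the cell therefore equals that of $\pm f$ up to $o(1)$, which gives $\lambda_1=(1+o(1))\mathcal E(f)$.

Take $\mu=2N^{-3}$. The stated parameter bounds hold, and an estimate of $\lambda_1$ with relative error $1/5$ determines $\vartheta$.

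In the ideal run, use the constant density. For any bias, the distance between the real and ideal draws is at most the ideal probability of cell $j$. Its average over $j$ is at most $1/N$. A method that solves the family with $n'$ samples must therefore satisfy $2/3\le1/2+n'/N$, so $n'\ge N/6$. ∎
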